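\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mk}{\overline{M}^{\,\mathrm{k}}}
\newcommand{\Ms}{\overline{M}^{\,\mathrm{s}}}
\newcommand{\Lk}{\Lambda^{\mathrm{k}}}
\newcommand{\Ls}{\Lambda^{\mathrm{s}}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}

\title{The closure of an exponential family of Markov chains\\ and its topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expectation parameter identifies the closure of an exponential family on a finite set with a convex polytope. We determine how far this fails for $d$-dimensional exponential families of finite-state Markov chains. For integer-valued statistics, the sets of limiting kernels at a boundary point of the expectation domain are, up to affine isomorphism, exactly the nonempty compact connected semialgebraic sets of dimension at most $d-1$. The homotopy types of the closures, taken among kernels or among stationary pair distributions, are exactly those of the connected finite complexes of dimension at most $d-1$. Strictly positive kernels suffice for both results.
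\end{abstract}

\section{Introduction}

Consider an exponential family of distributions on a finite set $\cX$,
\begin{equation}\label{eq:ord}
\log p_\theta(x)=C(x)+\sum_{i=1}^d\theta^iF_i(x)-\psi(\theta),\qquad\theta\in\bR^d .
\end{equation}
Its expectation parameter extends to a homeomorphism from the closure of the family onto the convex hull of $F(\cX)$ (\cite[Section 9.3]{BN}; see \cite{CM} for general sample spaces). Thus the closure is a ball, and $p_\theta$ converges whenever its expectation parameter does. This is what allows the maximum likelihood estimator to be extended to data on the boundary. Nagaoka \cite{Nag} showed that much of the theory of (\ref{eq:ord}) carries over to Markov kernels of the form
\begin{equation}\label{eq:mar}
\log w_\theta(y|x)=C(x,y)+\sum_{i=1}^d\theta^iF_i(x,y)+K_\theta(y)-K_\theta(x)-\psi(\theta).
\end{equation}
In particular, the expectation parameter $\eta$ is again a global coordinate system. We ask how much of this survives on the boundary, for a finite state space.

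We first prove some restrictions (Theorem~\ref{th:nec}). The set of limits of $w_\theta$, as $\eta$ tends to a given boundary point, is compact, connected and of dimension less than $d$. It is semialgebraic if the $F_i$ are integer-valued. We then construct families showing that, for integer-valued $F_i$, there is no other restriction up to affine isomorphism (Theorem~\ref{th:main}). For instance, the limit set of a two-dimensional family can be an oval of any real algebraic curve. In our families the whole closure retracts onto the limit set, and this yields the complete list of homotopy types of closures. The same list is obtained if limits are taken among stationary pair distributions; there our construction covers polyhedra rather than all semialgebraic sets.

Limits of this kind have been studied as zero-temperature limits of Gibbs measures. Along a straight line in $\theta$ the stationary chain converges \cite{Bre,Lep,CGU}; see \cite{ABG} for the asymptotics of the Perron eigenvector. Wolf and Yang \cite{WY} classified the potentials according to this limit, which can depend discontinuously on the potential. So the failure of continuity is not itself new. Kucherenko and Wolf \cite{KW} related ground states to the boundary of the expectation domain for continuous potentials. They proved a connectedness property and gave examples with non-unique ground states. Large classes of connected sets have been realized as zero-temperature accumulation sets of two-dimensional lattice models \cite{GST}, and discontinuities on the boundary also occur for quantum exponential families \cite{WK}. As far as we know, neither the possible limit sets of (\ref{eq:mar}) nor the topology of its closure has been determined.

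Three known ideas enter the construction. The passage from algebraic functions to positive matrices is modelled on Lind's theorem on Perron numbers \cite{Lind}. Polynomial entries are turned into monomials by Bernstein's positivity theorem and state splitting. Different pieces of the limit set are placed at different scales, as in toric degenerations \cite{GSZ}.

\section{Two closures and an example}

Let $(\cX,\cE)$ be a strongly connected finite directed graph, and let $C,F_1,\dots,F_d$ be real functions on $\cE$, with $d\ge1$. Put $A_\theta=\exp(C+\theta\cdot F)$ on $\cE$ and $A_\theta=0$ elsewhere. If $e^{\psi(\theta)}$ is the Perron root of $A_\theta$ and $\gamma_\theta$ is a positive right eigenvector, then
\[
w_\theta(y|x)=e^{-\psi(\theta)}A_\theta(x,y)\,\gamma_\theta(y)/\gamma_\theta(x)
\]
is a kernel of the form (\ref{eq:mar}). We call $M=\{w_\theta\mid\theta\in\bR^d\}$ a \emph{$d$-dimensional exponential family} when $\theta\mapsto w_\theta$ is injective. Its kernels are \emph{strictly positive} when $\cE=\cX^2$. The image of a straight line in $\theta$ is an \emph{e-geodesic}.

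Let $p_\theta$ be the stationary distribution of $w_\theta$, and let $p^{(2)}_\theta(x,y)=p_\theta(x)w_\theta(y|x)$. By \cite{Nag,HW}, the expectation parameter satisfies
\[
\eta(\theta):=\sum_{(x,y)\in\cE}p^{(2)}_\theta(x,y)F(x,y)=\nabla\psi(\theta),
\]
and the Hessian of $\psi$ is positive definite. For a simple directed cycle $c$, let $C_c$ and $F_c$ be the means of $C$ and $F$ over its edges. Let $P$ be the convex hull of the $F_c$. We have
\[
\psi(\theta)=\max_c\,\theta\cdot F_c+O(1).
\]
The lower bound follows by keeping only the entries of $A_\theta$ on one cycle, and the upper bound by cutting a long path into cycles. Convex duality now shows that $\eta$ is a homeomorphism from $M$ onto $\inte P$.

A chain can be represented by $w_\theta$ or by $p^{(2)}_\theta$, so there are two natural closures in $[0,1]^{\cE}$:
\[
\Mk=\overline{\{w_\theta\mid\theta\in\bR^d\}},\qquad
\Ms=\overline{\{p^{(2)}_\theta\mid\theta\in\bR^d\}} .
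\]
For $\zeta\in\partial P$, the \emph{limit set} $\Lk(\zeta)$ consists of all limits of $w_{\theta_n}$ along sequences with $\eta(\theta_n)\to\zeta$. We define $\Ls(\zeta)$ in the same way from $p^{(2)}_{\theta_n}$.

\begin{example}\label{ex}
On three states, take $A_\theta=zI+B(x)$, where $x=e^{\theta^1}$, $z=e^{\theta^2}$ and
\[
B(x)=\begin{pmatrix}0&1&x^{-1}\\ x^{-1}&0&x\\ x&1&0\end{pmatrix}.
\]
The Perron root $\mu$ of $B(x)$ satisfies $\mu^3=(x+1+x^{-1})\mu+x^2+x^{-2}$. Let $\pi_x$ and $q_x$ be the stationary distribution and the pair distribution of the kernel obtained by normalizing $B(x)$. Then
\[
p^{(2)}_\theta=(1-\sigma)\diag\pi_x+\sigma q_x,\qquad\sigma=\frac{\mu}{z+\mu}\in(0,1).
\]
Since $\mu^3\ge\max(x^2,x^{-2})$, we have $\mu^3\sim x^2+x^{-2}$ as $x\to0$ or $\infty$. Hence $q_x$ tends to the uniform distribution on one of the two directed triangles. The ratio of the transition probabilities around these triangles is $x^4$, so $x\mapsto q_x$ is continuous and injective on $[0,\infty]$. The principal minors of $\mu I-B(x)$ give
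\[
\pi_x\propto(\mu^2-x,\ \mu^2-1,\ \mu^2-x^{-1}).
\]
Thus $(\pi_x(1)-\pi_x(2),\,\pi_x(3)-\pi_x(2))$ is a positive multiple of $(x-1)(-1,x^{-1})$. It follows that $\pi_x$ is uniform for $x=0,1,\infty$ and determines $x$ otherwise. So $\Ms$ is the square $[0,\infty]\times[0,1]$ with three points of the side $\sigma=0$ identified. It has the homotopy type of a figure eight.
\end{example}

\section{Dimension of the boundary}

The sets $M$, $\Mk$, $\Ms$ and the graph of $\eta$ are definable in the real exponential field, which is o-minimal \cite{Wil}. If the $F_i$ are integer-valued, then $A_\theta$ is a Laurent polynomial in the $e^{\theta^i}$, and these sets are semialgebraic. We use three facts about definable sets \cite[Chapters 4 and 8]{vdD}.
\begin{itemize}
\item For nonempty $S$, we have $\dim(\overline S\setminus S)<\dim S$.
\item For a definable map on $S$, the points with infinite fibre form a definable set of dimension less than $\dim S$.
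\item A compact definable set has a finite triangulation in which a given closed definable subset is a subcomplex.
\end{itemize}

\begin{theorem}\label{th:nec}
Let $M$ be a $d$-dimensional exponential family on a finite state space.
\begin{enumerate}
\item[(i)] For $\zeta\in\partial P$, each of $\Lk(\zeta)$ and $\Ls(\zeta)$ is homeomorphic to a nonempty connected finite simplicial complex of dimension at most $d-1$. Both are semialgebraic if the $F_i$ are integer-valued.
\item[(ii)] Each of $\Mk$ and $\Ms$ is homotopy equivalent to a connected finite simplicial complex of dimension at most $d-1$. If $d=1$, both are arcs.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\overline M$ for either closure, regard $M$ as a subset of it, and let $\Lambda(\zeta)$ be the corresponding limit set.

(i) The set $\Lambda(\zeta)$ is the intersection over $\epsilon>0$ of the closures of $\{w\in M\mid|\eta(w)-\zeta|<\epsilon\}$. Each of these sets is the continuous image of a nonempty convex set. Hence $\Lambda(\zeta)$ is nonempty, compact and connected. It is definable (semialgebraic for integer-valued $F_i$), and it lies in $\overline M\setminus M$, which has dimension at most $d-1$.

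(ii) We first find a continuous definable map $\rho:\overline M\to P$ that restricts to a homeomorphism $M\to\inte P$. On $\Ms$ we take $\rho(q)=\sum q(x,y)F(x,y)$. On $\Mk$, let $g_c(w)$ be the geometric mean of the transition probabilities along the simple cycle $c$, and put
\[
\rho(w)=\sum_cg_c(w)F_c\Big/\sum_cg_c(w).
\]
The denominator is positive, because the support of a stochastic matrix contains a cycle. By (\ref{eq:mar}), $g_c(w_\theta)=\exp(C_c+\theta\cdot F_c-\psi(\theta))$. So $\rho(w_\theta)$ is the expectation parameter of an ordinary exponential family on the set of simple cycles, and $\rho$ has the required property.

By continuity and compactness, $\rho$ is onto and $\rho^{-1}(\inte P)=M$. Its fibres over $\partial P$ are connected, by the argument of (i). Since $\dim(\overline M\setminus M)\le d-1=\dim\partial P$, the fibres over some nonempty relatively open subset $O$ of a facet are finite, hence single points. As $\rho$ is a closed map, it restricts to a homeomorphism
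\[
\rho^{-1}(O\cup\inte P)\to O\cup\inte P .
\]
For $d=1$, all fibres are points and $\rho$ is a homeomorphism.

Triangulate $\overline M$ with $\overline M\setminus M$ as a subcomplex. Near $\rho^{-1}(O)$, the space $\overline M$ is a $d$-manifold with boundary $\rho^{-1}(O)$. Hence some $(d-1)$-simplex is a face of exactly one $d$-simplex $\tau_0$. Every $(d-1)$-simplex whose interior lies in $M\cong\bR^d$ is a face of exactly two $d$-simplices. Any two $d$-simplices are joined by a chain through such faces, since the $(d-2)$-skeleton does not separate $M$. Collapse $\tau_0$ through its free face, and then collapse the other $d$-simplices along a spanning tree rooted at $\tau_0$. What remains is connected and has dimension at most $d-1$.
\end{proof}

\section{Perron functions}

Call $f:[0,1]^D\to\bR$ a \emph{Perron function} if
\[
f(t)=\frac{c(t)\,r(t)}{c'(t)\,r(t)},\qquad c'(t)\,r(t)>0 .
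\]
Here $c,c'$ are row vectors of real polynomials, and $r(t)$ is a positive right eigenvector of a square matrix $B(t)$ whose entries are polynomials that are positive on the closed cube. A \emph{Perron map} is a map whose components are Perron functions.

Polynomials are Perron functions. So is the composition of a Perron function with a polynomial map between cubes. Given two Perron functions, with data $(B,c,c')$ and $(\tilde B,\tilde c,\tilde c')$, both can be written with the matrix $B\otimes\tilde B$ and the denominator $c'\otimes\tilde c'$. Hence finitely many Perron functions have a common matrix and a common denominator, and their linear combinations are Perron functions.

A \emph{Nash function} is a real analytic function that is algebraic over the polynomials. The ring of Nash germs at $0\in\bR^m$ is the henselization of the local ring of $\bR[t_1,\dots,t_m]$ at $0$, and it is the union of standard \'etale extensions of that ring (\cite[Section 8.7]{BCR}, \cite{Ray}). Explicitly, every Nash germ can be written as
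\begin{equation}\label{eq:etale}
f(t)=\frac{a(t,u(t))}{a'(t,u(t))},\qquad Q(t,u(t))=0 .
\end{equation}
Here $a,a',Q$ are real polynomials, $Q$ is monic in its last variable, $u$ is a real analytic germ, $u(0)$ is a simple root of $Q(0,\cdot)$, and $a'(0,u(0))>0$.

\begin{lemma}\label{le:nash}
If $f$ is a Nash germ at $0\in\bR^m$, then $t\mapsto f(\epsilon(2t-\one))$ is a Perron function on $[0,1]^m$ for all small $\epsilon>0$.
\end{lemma}

\begin{proof}
In (\ref{eq:etale}), let $k$ be the degree of $Q$ in $u$, and put $v=(1,u,\dots,u^{k-1})^{\mathsf T}$. The companion matrix $T(t)$ of $Q$ has polynomial entries and satisfies $Tv=uv$. After reduction modulo $Q$, both $a$ and $a'$ are polynomial row vectors applied to $v$. Put
\[
g(y)=\frac{Q(0,y)}{(y-u(0))\,\partial_yQ(0,u(0))}.
\]
Then $g$ is a real polynomial, and $g(T(0))$ is a rank-one projection onto $\bR v(0)$. Choose a real invertible matrix $S$ that sends $v(0)$ to $\one$ and the kernel of this projection to $\one^\perp$. The polynomial matrix $B(t)=S\,g(T(t))\,S^{-1}$ has the eigenvector $r(t)=Sv(t)$. At $t=0$ we have $B=k^{-1}\one\one^{\mathsf T}$ and $r=\one$, so both are positive near $0$. Substituting $v=S^{-1}r$ in (\ref{eq:etale}) proves the lemma.
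\end{proof}

\begin{lemma}\label{le:vector}
Let $\Phi_1,\dots,\Phi_n$ be positive Perron functions on $[0,1]^D$. There is a polynomial matrix, positive on $[0,1]^D$, whose positive right eigenvector has its first $n$ entries proportional to $(\Phi_1,\dots,\Phi_n)$.
\end{lemma}

\begin{proof}
Write $\Phi_i=c_ir/c'r$ with a common matrix $B$, whose Perron root is $\lambda$. Then $c_ir>0$. As $k\to\infty$, $(B/\lambda)^k$ tends to $r\ell$, where $\ell$ is the positive left eigenvector with $\ell r=1$. The convergence is uniform, since the entries of $B$ lie between positive constants. So for large $k$, the polynomial matrix $G$ with rows $c_iB^k$ is positive on the cube. Moreover $Gr=\lambda^k(c'r)\Phi$. Let $U$ be the all-ones matrix with the shape of $G^{\mathsf T}$, and put
\[
B'=\begin{pmatrix}G\\ I\end{pmatrix}\begin{pmatrix}\epsilon U& B-\epsilon UG\end{pmatrix},\qquad
r'=\begin{pmatrix}Gr\\ r\end{pmatrix}.
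\]
Then $B'r'=\lambda r'$, and $B'$ is positive on the cube for small $\epsilon>0$.
\end{proof}

A connected semialgebraic set may have many algebraic components, so we parametrize it by a union of faces of a cube. For $d\ge2$ and $J\ge2$, put $D=J+d-2$ and define the \emph{staircase}
\[
\Sigma=\bigcup_{j=1}^J\ \{1\}^{j-1}\times[0,1]\times\{0\}^{J-j}\times[0,1]^{d-2}\ \subset[0,1]^D .
\]
It is the product of an arc and a cube.

\begin{lemma}\label{le:stair}
Let $d\ge2$, and let $K\subset\bR^q$ be a nonempty compact connected semialgebraic set of dimension at most $d-1$. For some $J\ge2$ there is a Perron map $\Phi_0:[0,1]^D\to\bR^q$ with $\Phi_0(\Sigma)=K$. If $K$ is a finite union of simplices, $\Phi_0$ can be taken polynomial.
\end{lemma}

\begin{proof}
Put $m=d-1$. We first show that $K$ is a finite union of images of Perron maps on $[0,1]^m$.

By the finiteness theorem \cite[Theorem 2.7.2]{BCR}, $K$ is a finite union of sets $\{y\mid g_1(y)\ge0,\dots,g_l(y)\ge0\}$ with polynomials $g_i$. Such a set is the projection of the real algebraic set $\{(y,s)\mid g_i(y)=s_i^2\text{ for all }i\}$, which is compact and has dimension at most $m$. By resolution of singularities \cite{Hir}, an irreducible real algebraic set is covered, outside an algebraic subset of smaller dimension, by a proper regular map from a nonsingular real algebraic set of the same dimension. By induction on the dimension, $K$ is the union of the images of finitely many compact nonsingular real algebraic sets of dimension at most $m$ under regular maps.

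Take a Nash chart at each point of these sets, adding dummy variables if the dimension is less than $m$. Lemma~\ref{le:nash} and compactness give the required finite family of Perron maps. If $K$ is a finite union of simplices, we use instead polynomial maps of $[0,1]^m$ onto the simplices, namely
\[
s\mapsto(1-s_1)v_0+s_1\bigl((1-s_2)v_1+s_2(\cdots)\bigr),
\]
where the vertices $v_0,\dots,v_m$ may be repeated.

The images are compact and $K$ is connected. So the maps can be listed, with repetitions, as $f_1,\dots,f_k$ in such a way that each occurs and consecutive images meet. Choose $a_i,b_i\in[0,1]^m$ with $f_i(b_i)=f_{i+1}(a_{i+1})$ for $i<k$. Replace $f_i$ by the following three Perron maps of $(s,y)\in[0,1]\times[0,1]^{m-1}$:
\[
f_i\bigl((1-s)a_i+s(0,y)\bigr),\qquad f_i(s,y),\qquad f_i\bigl((1-s)(1,y)+sb_i\bigr).
\]
We obtain maps $\phi_1,\dots,\phi_J$, with $J=3k$, whose images have union $K$ and which satisfy $\phi_j(1,y)=\phi_{j+1}(0,y)$. Put
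\[
\Phi_0(t_1,\dots,t_J,y)=\phi_1(t_1,y)+\sum_{j=2}^J\bigl(\phi_j(t_j,y)-\phi_j(0,y)\bigr).
\]
On the $j$th face of $\Sigma$ the sum telescopes to $\phi_j(t_j,y)$.
\end{proof}

\section{Lazy kernels}\label{se:lazy}

We next build kernels that, in the limit of rare transitions, retain a prescribed part of a Perron eigenvector and nothing else.

Let $B(t)$ be an $N\times N$ polynomial matrix, positive on $[0,1]^D$, and let $n\le N$. Let $\lambda(t)$ be its Perron root and $r(t)$ its positive right eigenvector, normalized by $r_1+\dots+r_n=1$. Both are continuous. Put $\Phi=(r_1,\dots,r_n)^{\mathsf T}$.

For an integer $h\ge1$ and $\beta\in\cB=\{-h,\dots,h\}^D$, define
\[
b_\beta(t)=\prod_{j=1}^Dt_j^{h+\beta_j}(1-t_j)^{h-\beta_j},\qquad
\nu_\beta=\prod_{j=1}^D\binom{2h}{h+\beta_j}.
\]
Thus $(\nu_\beta b_\beta(t))_\beta$ is a product of binomial distributions with parameters $t_j$. By Bernstein's theorem, we can fix $h$ so that
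\[
B(t)=\sum_{\beta\in\cB}B_\beta\,b_\beta(t)
\]
with positive constant matrices $B_\beta$. Indeed, the coefficient of $\nu_\beta b_\beta$ in a fixed polynomial differs by $O(1/h)$ from its value at $t_j=(h+\beta_j)/2h$. Fix $\delta>0$ with $2\delta<\min_{i,j}B_0(i,j)$.

For positive variables $x_1,\dots,x_D,z$, put
\begin{equation}\label{eq:coord}
t_j=\frac{x_j}{1+x_j},\qquad R=\prod_{j=1}^D(x_j+2+x_j^{-1})^h,\qquad\sigma=\frac R{z+R}.
\end{equation}
Then $(t,\sigma)$ ranges over $(0,1)^{D+1}$, and $x^\beta=R\,b_\beta(t)$. The state space is
\[
\cX=\{1,\dots,N\}\ \cup\ \bigl(\{1,\dots,N\}\times\cB\bigr)\ \cup\ \{o\}.
\]
Each state $s$ has a set of \emph{colours}: $S(j)=S(j,\beta)=\{j\}$ and $S(o)=\{1,\dots,n\}$. Writing $[\,\cdot\,]$ for the indicator of a condition, we define
\begin{align*}
A(s,j)&=\begin{cases}z&\text{if }j\in S(s),\\ \delta x^0&\text{otherwise,}\end{cases}
\qquad\qquad A(s,o)=\delta x^0,\\
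A(s,(j,\beta))&=x^\beta\Bigl(\sum_{i\in S(s)}B_\beta(i,j)-\delta\,[\beta=0]\bigl([j\notin S(s)]+[j\le n]\bigr)\Bigr).
\end{align*}
Every entry is a monomial with a positive coefficient. We call the edges of weight $z$ \emph{lazy}.

Let $H(s,j)=[j\in S(s)]$. When we sum a row of $A$ over the states having colour $j$, the terms in $\delta$ cancel. This gives
\begin{equation}\label{eq:lump}
AH=H\bigl(zI+R\,B(t)\bigr).
\end{equation}
Hence $\gamma=Hr$ is a positive eigenvector of $A$, with eigenvalue $z+R\lambda$. The normalized kernel is
\begin{equation}\label{eq:W}
W_{t,\sigma}(s'|s)=\frac{\gamma(s')}{\gamma(s)}\cdot\frac{\tilde A(s,s')}{1-\sigma+\sigma\lambda(t)},
\end{equation}
where $\tilde A$ is obtained from $A$ by replacing $z$ with $1-\sigma$ and each $x^\beta$, including $x^0$, with $\sigma b_\beta(t)$. Formula (\ref{eq:W}) extends $W$ continuously to the closed cube $[0,1]^{D+1}$. From every state, the probability of taking a lazy edge is
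\begin{equation}\label{eq:lazy}
\frac{1-\sigma}{1-\sigma+\sigma\lambda(t)}.
\end{equation}

\begin{lemma}\label{le:lazy}
The following hold on the closed cube.
\begin{enumerate}
\item[(a)] Under $W_{t,0}$, each state other than $o$ moves to its colour, and $o$ moves to $j\le n$ with probability $\Phi_j(t)$.
\item[(b)] If $\sigma>0$ and $W_{t,\sigma}(\cdot|s)=W_{t',\sigma'}(\cdot|s)$ for some state $s$, then $(t,\sigma)=(t',\sigma')$.
\item[(c)] Suppose that $N=n$ and $B=\Phi\one^{\mathsf T}$. For $\sigma>0$, the kernel $W_{t,\sigma}$ has a unique stationary pair distribution $\Pi_{t,\sigma}$. Let $\Pi_{t,0}$ give mass $\Phi_j(t)$ to the loop $(j,j)$ for each $j\le n$. Then $\Pi$ is continuous on $[0,1]^{D+1}$, and $\Pi_{t,\sigma}=\Pi_{t',\sigma'}$ with $\sigma>0$ implies $(t,\sigma)=(t',\sigma')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is (\ref{eq:W}) at $\sigma=0$.

(b) The probability of moving from $s$ to $(1,\beta)$ is
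\[
\frac{\sigma}{1-\sigma+\sigma\lambda(t)}\cdot\frac{r_1(t)}{\gamma(s)}\cdot b_\beta(t)
\]
times a positive constant depending only on $s$ and $\beta$. These probabilities all vanish exactly when $\sigma=0$. Otherwise they determine $(b_\beta(t))_\beta$ up to scale, and hence $t$. The first factor is strictly increasing in $\sigma$, so they also determine $\sigma$.

(c) Let $\sigma>0$, and choose $\beta$ with $b_\beta(t)>0$. The state $(1,\beta)$ is reached in one step from every state. So the stationary distribution $\pi$, a row vector, is unique, and it is therefore continuous in $(t,\sigma)$ for $\sigma>0$.

In the present case $r=\Phi$ and $\lambda=1$. Put $E(s,j)=H(s,j)r_j/\gamma(s)$, which is the stochastic matrix formed by the nonzero columns of $W_{t,0}$. By (\ref{eq:lump}) and continuity,
\[
W_{t,\sigma}E=E\bigl((1-\sigma)I+\sigma\one\Phi^{\mathsf T}\bigr).
\]
Multiplying by $\pi$ gives $\pi E=\Phi^{\mathsf T}$. Now $\pi=\pi W_{t,\sigma}=\pi W_{t,0}+O(\sigma)$, uniformly in $t$. So $\pi$ is within $O(\sigma)$ of the distribution $\Phi(t)$ on $\{1,\dots,n\}$, and $\Pi$ is continuous at $\sigma=0$.

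Finally, $\Pi_{t,\sigma}$ is a stationary pair distribution of $W_{t,\sigma}$ for all $\sigma\ge0$. If two of them coincide, the kernels agree in the row of any state of positive mass, and (b) applies.
\end{proof}

\section{Universality}

We now restrict the variables of Section~\ref{se:lazy} so that $\sigma$ can tend to zero only along the staircase.

\begin{theorem}\label{th:main}
Let $d\ge2$, and let $K\subset\bR^q$ be a nonempty compact connected semialgebraic set of dimension at most $d-1$. There are a $d$-dimensional exponential family $M$ of strictly positive kernels on a finite set, with integer-valued $F_i$, and a vertex $\zeta$ of $P$, with the following properties.
\begin{enumerate}
\item[(i)] $\Lk(\zeta)$ is affinely isomorphic to $K$.
\item[(ii)] Every point of $\Lk(\zeta)$ is the limit of an e-geodesic of $M$ along which $\eta\to\zeta$.
\item[(iii)] $\Lk(\zeta)$ is a strong deformation retract of $\Mk$.
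\end{enumerate}
If $K$ is a finite union of simplices, $M$ can be chosen so that (i)--(iii) also hold for $\Ls(\zeta)$ and $\Ms$.
\end{theorem}

\begin{proof}
Take $\Phi_0$ from Lemma~\ref{le:stair}, and put $n=q+1$. For small $\epsilon>0$, the affine embedding
\[
\iota(y)=n^{-1}\one+\epsilon\,(y_1,\dots,y_q,-y_1-\dots-y_q)
\]
makes $\Phi=\iota\circ\Phi_0$ positive on $[0,1]^D$. The components of $\Phi$ sum to one, and $\Phi(\Sigma)=\iota(K)$. Let $B$ be the matrix given by Lemma~\ref{le:vector}. If $K$ is a finite union of simplices, take $\Phi$ polynomial and $B=\Phi\one^{\mathsf T}$ instead. Apply Section~\ref{se:lazy} to $B$, put $L=hDJ+1$, and substitute
\begin{equation}\label{eq:subst}
\begin{gathered}
\log x_j=\theta^1-j\theta^d\quad(1\le j\le J),\\
\log x_{J+l}=\theta^{1+l}\quad(1\le l\le d-2),\qquad\log z=L\theta^d .
\end{gathered}
\end{equation}
Then $A=\exp(C+\theta\cdot F)$ on $\cX^2$ with integer-valued $F$, and $w_\theta=W_{t(\theta),\sigma(\theta)}$. Since $J\ge2$, the point $t(\theta)$ determines $\theta$. By Lemma~\ref{le:lazy}(b), we have obtained a $d$-dimensional exponential family $M$ of strictly positive kernels.

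\emph{The vertex.} On the lazy edges, which include the loops $(j,j)$, we have $F=\zeta:=(0,\dots,0,L)$. On all other edges, $F_d\le hJ^2<L$. So $\zeta$ is a vertex of $P$, and $\eta\to\zeta$ if and only if the probability (\ref{eq:lazy}) tends to one. As $\lambda$ lies between positive constants,
\begin{equation}\label{eq:iff}
\eta(\theta)\to\zeta\quad\Longleftrightarrow\quad\sigma(\theta)\to0 .
\end{equation}

\emph{The limit set.} Let $Y\subset[0,1]^{D+1}$ be the closure of $\{(t(\theta),\sigma(\theta))\mid\theta\in\bR^d\}$, and let $Y_0=Y\cap\{\sigma=0\}$. We claim that $Y_0=\Sigma\times\{0\}$.

Suppose that $\sigma\to0$. Then $z/R\to\infty$, and since $R\ge1$, we get $\theta^d\to\infty$. For $1\le j<J$,
\[
t_{j+1}(1-t_j)=e^{-\theta^d}\,t_j(1-t_{j+1})\to0 .
\]
So at any limit point, $t_j<1$ implies $t_{j+1}=0$. Such a point lies in $\Sigma$.

Conversely, let $t^*$ lie on the $j$th face of $\Sigma$. For $s\in[0,1]$, define an affine function of $\tau$ by
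\[
\ell_s(\tau)=\log\frac s{1-s}\quad(0<s<1),\qquad\ell_0(\tau)=-\frac\tau2,\qquad\ell_1(\tau)=\frac\tau2 .
\]
Consider the straight line
\[
\theta^d=\tau,\qquad\theta^1=j\tau+\ell_{t^*_j}(\tau),\qquad\theta^{1+l}=\ell_{t^*_{J+l}}(\tau)\quad(1\le l\le d-2).
\]
As $\tau\to\infty$, (\ref{eq:subst}) gives $t\to t^*$ and $|\log x_i|\le J\tau+O(1)$ for every $i$. Hence $\log R\le hDJ\tau+O(1)$, whereas $\log z=L\tau$. So $\sigma\to0$, and the claim follows.

By (\ref{eq:iff}) and the continuity of $W$, we have $\Mk=W(Y)$ and $\Lk(\zeta)=W(Y_0)$. By Lemma~\ref{le:lazy}(a), $W(Y_0)$ consists of the kernels whose row at $o$ ranges over $\iota(K)$ and whose other rows are fixed. This proves (i), and the lines above prove (ii).

\emph{The retraction.} To $(t,\sigma)\in[0,1]^{D+1}$ associate the product of the $D$ Bernoulli distributions with parameters $t_j$ and of the distribution on $\{*\}\cup\cB$ with masses $1-\sigma$ and $\sigma\nu_\beta b_\beta(t)$. This map is continuous and injective. At $(t(\theta),\sigma(\theta))$, the odds of the Bernoulli factors are the $x_j$, and the last factor is proportional to $(z,(\nu_\beta x^\beta)_\beta)$. So the distributions obtained from $\theta\in\bR^d$ form an ordinary exponential family (\ref{eq:ord}) on a finite set, and $Y$ is homeomorphic to its closure. In particular, $Y$ is contractible.

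The set $Y_0$ is contractible too, and the pair $(Y,Y_0)$ is semialgebraic, hence triangulable. It follows that $Y_0$ is a strong deformation retract of $Y$ \cite[Corollary 0.20]{Hat}. By Lemma~\ref{le:lazy}(b), the quotient map $W:Y\to\Mk$ identifies only points of $Y_0$. The deformation fixes these points, so it descends to $\Mk$. This proves (iii).

When $B=\Phi\one^{\mathsf T}$, Lemma~\ref{le:lazy}(c) allows us to repeat the argument with $\Pi$ in place of $W$. In that case $\Ls(\zeta)=\Pi(Y_0)$ consists of the distributions $\iota(K)$, placed on the loops $(j,j)$.
\end{proof}

Theorems~\ref{th:nec} and \ref{th:main} together give the following classifications. For $d=1$, any one-dimensional family of strictly positive kernels with integer-valued $F_1$ serves in place of Theorem~\ref{th:main}.

\begin{corollary}
Up to affine isomorphism, the limit sets $\Lk(\zeta)$ of $d$-dimensional exponential families with integer-valued statistics are exactly the nonempty compact connected semialgebraic sets of dimension at most $d-1$.
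\end{corollary}

\begin{corollary}
For $d$-dimensional exponential families with real-valued statistics, the nonempty connected finite simplicial complexes of dimension at most $d-1$ give exactly the homeomorphism types of $\Lk(\zeta)$ and of $\Ls(\zeta)$, and exactly the homotopy types of $\Mk$ and of $\Ms$. All of these occur for strictly positive kernels with integer-valued statistics.
\end{corollary}

Example~\ref{ex} is the smallest family for which $\Ms$ is not a ball. Indeed, one-dimensional families give arcs, and the only two-dimensional family on two states is the full one, for which $\Ms$ is a triangle. One more dimension already puts the topology beyond the reach of algorithms.

\begin{corollary}
Every finitely presented group is the fundamental group of both $\Mk$ and $\Ms$ for some three-dimensional exponential family of strictly positive kernels. No algorithm decides, from rational $e^C$ and integer-valued $F_1,F_2,F_3$, whether $\Mk$ is simply connected. The same holds for $\Ms$.
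\end{corollary}

\begin{proof}
From a finite presentation one can compute a connected two-dimensional simplicial complex $K$ with that fundamental group, embedded with rational vertices. For such $K$ the construction is effective over the rationals. The points $a_i,b_i$ in Lemma~\ref{le:stair} can be taken to be corners of the cube, $\epsilon$ is obtained from the coefficients of $\Phi_0$, $h$ is found by search, and $\delta$ can be chosen rational. Triviality of a finitely presented group is undecidable, by the Adian--Rabin theorem \cite{Rab}.
\end{proof}

\section{Remaining subjects}

The following questions are left open.
\begin{itemize}
\item The description of $\Ls(\zeta)$ up to affine isomorphism. For general $K$, the auxiliary colours in our construction are invisible in the limiting kernel, but they carry stationary mass.
\item The classification of the closures up to homeomorphism.
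\item The growth of the Betti numbers of the closures with the number of states. We have made no attempt to keep $|\cX|$ small in Theorem~\ref{th:main}.
\end{itemize}

\end{document}
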